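# Inequality-constrained Distributed Optimization with Linear Convergence and a Sharp Infinite-Horizon Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential privacy for distributed convex optimization with a non-separable objective and a shared inequality constraint. We propose an algorithm that injects noise only during a random warm-up and converges to an optimal solution on every sample path. Without strict convexity, its error decays geometrically in the number of gradient evaluations. For the adjacent problems of Wang and Nedić, whose differing functions are constant near the solution, its privacy budget is zero. For problems that merely coincide near the optimal set, its infinite-horizon budget is $\ln(1/\max\{\delta,\sqrt\eta\})+O(1)$. Here $\delta$ is the failure parameter and $\eta$ is the probability that a secret integer shared by the agents is nonzero. No exact algorithm does better by more than an additive constant. Thus a secret of arbitrarily small entropy gives pure privacy. With no secret, Rényi privacy is attainable at exactly the orders below two. For linear and convex quadratic programs with rational data and a unique solution, agreement at the single optimal point suffices, and the solution is reached in finite time.

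## I. INTRODUCTION

Agents that draw on a common resource, such as loads on a power feeder, face a problem in which each has its own decision variable and a shared inequality couples them all. Primal-dual methods solve such problems through communication between neighbors, even for objectives that are neither separable nor strictly convex [2]. The messages, however, expose the agents' cost and constraint functions, and the exposure accumulates over the iterations.

Differential privacy (DP) [3] is the usual way to bound this exposure. When adjacent problems may have different solutions, a finite cumulative budget comes with a residual error [4], [5]. This remains so in recent methods for coupled constraints [6] and for gradient tracking [7]. Convergence rates under Laplace noise are obtained in [8], without a shared constraint and for joint DP of the outputs. To retain exact convergence, [9] requires adjacent functions to agree near the solution.

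The closest work is that of Wang and Nedić [1]. Their Theorem 3 gives almost sure convergence under a shared constraint, and their Theorem 4 states a finite pure privacy budget. No rate is given for merely convex problems, and no lower bound is proved. Their adjacency makes the two differing functions equal to one constant near the solution, which excludes any agent with a nonconstant affine constraint function. Their privacy proof also has a gap. It bounds a supremum over all observation sequences by a constant obtained from almost sure convergence, and that constant depends on the sample path. We do not use either theorem.

Our idea is to build a solver that, after any corruption of its past messages, needs only a bounded time to confine all its evaluations to the vicinity of the optimal set. Each agent sends pure noise for a random time and is truthful afterwards. Whatever it reveals far from the solution can then be explained by a slightly longer warm-up.

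The contributions are the following.

1. The iterates converge surely, and the objective gap and constraint violation decay linearly in the number of gradient evaluations (Theorem 1). No strict convexity or error bound is needed.
2. For the adjacency of [1], made precise in Remark 1, the budget is zero (Theorem 2).
3. For functions that coincide near the optimal set and are otherwise arbitrary, the optimal budget is $\ln(1/\max\{\delta,\sqrt\eta\})+O(1)$. With no shared secret, the critical Rényi order is two. Theorem 2 gives the upper bounds, and Theorem 3 gives lower bounds for all algorithms.
4. If the solution is rational and the error grows quadratically, the neighborhood can be shrunk to one point and convergence is finite.

The budgets in item 3 are large, and Theorem 3 shows that this is unavoidable in the worst case. We determine their additive term only up to a square (Remark 4).

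Several ingredients are classical. The solver combines the center-of-gravity method of Levin and Newman [10], quantized cuts [11], and proximal steps [12]. Testing rational candidates follows Cover [13], resetting after a local check comes from self-stabilization [14], and the warm-up is a form of randomized response [15]. The lower bounds use the non-decomposable table of secure computation [16], [17] and information-cost arguments from [18], [19]. We are not aware of earlier versions of the bounded-recovery mechanism or of the thresholds in item 3.

Sec. II formulates the problem. Sec. III develops one stage of the solver, and Sec. IV gives the full algorithm. Secs. V and VI prove convergence and privacy, Sec. VII proves the lower bounds, and Sec. VIII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ is the componentwise positive part, and $B(b,R)$ is a closed ball. Volumes and centroids are taken in the affine hull of the set $\mathcal X$ below. Entropy $H$ is in nats. Constants $C,C_1,c_0>0$ and those in $O(\cdot)$ depend only on the public data, unless a statement also fixes a resolution $\sigma$ (Definition 2).

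## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Problem Formulation

There are $m\ge2$ agents. Agent $i$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$ and holds a private mapping $h_i=\mathrm{col}(f_i,g_i)$ with values in $\mathbb R^M\times\mathbb R^P$. With $\mathcal X=\prod_i\mathcal X_i$, the problem is
$$
\min_{x\in\mathcal X}\ J(x)\triangleq F\Big(\sum_if_i(x_i)\Big)\quad\text{s.t.}\quad G(x)\triangleq\sum_ig_i(x_i)\le0. \tag{1}
$$
Its optimal value is $J^*$, its optimal set is $\mathcal X^*$, and $\mathcal X_i^*$ is the projection of $\mathcal X^*$ on the $i$th block.

**Assumption 1.**

- (a) Each $\mathcal X_i$ is nonempty, compact, and convex, and $h_i$ is differentiable on an open set containing it. On $\mathcal X_i$, the entries of $h_i$ and $\nabla h_i$ are bounded by a public constant.
- (b) $F$ is public and has a Lipschitz gradient. $J$ and the components of each $g_i$ are convex.
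- (c) Problem (1) is feasible. For a public $\Lambda$, some $\lambda^*\ge0$ with $\|\lambda^*\|\le\Lambda-1$ satisfies $J+\lambda^{*T}G\ge J^*$ on $\mathcal X$.

The assumptions of [1], including the Slater condition, imply that such bounds exist, with $\Lambda$ equal to the constant $D_\lambda$ used there. The sets $\mathcal X_i$ are not protected in [1] or here, and we let the agents circulate them once at the start. After dividing the variables by a public integer, we assume $\operatorname{diam}\mathcal X\le1$.

**Assumption 2.** The communication graph, which may be directed, is strongly connected.

Time is divided into *slots*. In each slot every agent sends one symbol from $\{0,1,*\}$, which is relayed to all agents in at most $m-1$ exchanges between neighbors.

### B. Exact Penalty Method

Let $\phi=J+\Lambda\|[G]_+\|$ and $\mathcal E=\phi-J^*$. Assumption 1(c) gives, on $\mathcal X$,
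$$
\|[G(x)]_+\|\le\mathcal E(x),\qquad |J(x)-J^*|\le\Lambda\,\mathcal E(x). \tag{2}
$$
Hence the convex continuous function $\mathcal E$ is nonnegative and vanishes exactly on $\mathcal X^*$. For $y\in\mathcal X$, define
$$
\ell_y(x)=J(y)+\nabla J(y)^T(x-y)+\Lambda\big\|[G(y)+\nabla G(y)(x-y)]_+\big\|.
$$

**Lemma 1.** The function $\ell_y$ is convex, $\ell_y\le\phi$ on $\mathcal X$, and $\ell_y(y)=\phi(y)$. If $y\in\mathcal X^*$, then $y$ minimizes $\ell_y$ over $\mathcal X$. If $\bar x_i\in\mathcal X_i$ and $\nabla h_i(\bar x_i)=0$, then $\bar x_i$ minimizes $\phi$ over the $i$th block, whatever the other blocks are.

*Proof.* The first claims follow from convexity. Since $\phi(x)=\ell_y(x)+o(\|x-y\|)$, a feasible descent direction of $\ell_y$ at $y$ is also one of $\phi$. Finally, if $y_i=\bar x_i$, the minorant $\ell_y$ does not depend on $x_i$. ∎

In a *query* at $y$ with tolerance $\kappa<1$, each agent sends the entries of $h_i(y_i)$ and $\nabla h_i(y_i)$, rounded deterministically to a common number of bits. The value $\ell_y(x)$ is a Lipschitz function of these entries, uniformly in $x,y\in\mathcal X$. So $O(\ln(2/\kappa))$ slots determine it within $\kappa/2$. Subtracting $\kappa/2$ from the decoded model gives a convex function $\tilde\ell_y$ with
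$$
\ell_y-\kappa\le\tilde\ell_y\le\ell_y\quad\text{on }\mathcal X. \tag{3}
$$
False bits also decode to bounded entries. They give a convex $\tilde\ell_y$ with a public Lipschitz bound, although (3) may fail.

We also use the following result.

**Lemma 2** (Grünbaum [20])**.** A closed half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### C. On Differential Privacy

Call agent $i$ *idle with value $u$* if $\nabla h_i$ vanishes somewhere on $\mathcal X_i$ and $h_i=u$ at every such point.

**Definition 1.** Let $\mathcal P$ and $\mathcal P'$ satisfy Assumption 1 with the same public data and differ only in $h_i$.

- They are *flat-adjacent* if agent $i$ is idle in both, with the same value.
- For $r\ge0$, they are *$r$-adjacent* if they have the same optimal set, and $h_i=h_i'$ and $\nabla h_i=\nabla h_i'$ at all points of $\mathcal X_i$ within distance $r$ of $\mathcal X_i^*$.

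**Remark 1.** In [1, Def. 1], $h_i$ and $h_i'$ equal one constant on a ball around "the" solution. By Lemma 1 all points of $\mathcal X_i$ in this ball are optimal, so the solution is in general not unique. The privacy proof in [1] needs the limits of both runs to give that same constant. We therefore read the definition as saying that every optimal solution gives it. Each zero of $\nabla h_i$ or $\nabla h_i'$ belongs to an optimal solution, so such a pair is flat-adjacent. Remark 5 shows that some condition of this kind is necessary.

The adversary sees the entire infinite transcript, whose laws under $\mathcal P$ and $\mathcal P'$ are $\mathbb P$ and $\mathbb P'$. An algorithm is *$(\epsilon,\delta)$-private* on a class of adjacent pairs if
$$
\mathbb P(O)\le e^\epsilon\,\mathbb P'(O)+\delta \tag{4}
$$
for every event $O$ and every ordered pair in the class. The case $\delta=0$ is pure privacy. Rényi privacy of order $\alpha>1$ [21] bounds
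$$
D_\alpha(\mathbb P\|\mathbb P')=\tfrac1{\alpha-1}\ln\mathbb E_{\mathbb P}\big[(d\mathbb P/d\mathbb P')^{\alpha-1}\big].
$$

Our budgets depend on a problem through one number, which the algorithm does not need to know.

**Definition 2.** A problem has *resolution $\sigma\in(0,1/10]$ at radius $r$* if one of the following holds.

- **(R1)** $r\ge10\sigma$, and $\mathcal E(x)\ge10\sigma$ whenever $\operatorname{dist}(x,\mathcal X^*)\ge r/10$.
- **(R2)** $\mathcal X^*=\{x^*\}$, the coordinates of $x^*$ are fractions with denominators at most $(10\sigma)^{-1/2}$, and $\mathcal E(x)\ge10\sigma\|x-x^*\|^2$ on $\mathcal X$.

**Remark 2.** For any $r>0$, every problem satisfies (R1) for some $\sigma$, by compactness. By convexity it suffices to check (R1) at distance exactly $r/10$, so all $r$-adjacent problems satisfy it with the same $\sigma$.

Condition (R2) allows $r=0$. It holds for some $\sigma$ in every linear or convex quadratic program with rational data and a unique solution. The KKT system is then a rational polyhedron, so $x^*$ is rational. Moreover, $x^*$ is the only feasible point with $\nabla^2J\,(x-x^*)=0$ and $\nabla J(x^*)^T(x-x^*)\le0$. At any $x\in\mathcal X$ the residuals of this linear system are at most a multiple of $\sqrt{\mathcal E(x)}$, and Hoffman's bound [22] gives quadratic growth.

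## III. A LOCALIZED CUTTING-PLANE STAGE

Stage $j\ge1$ uses
$$
\tau=\tau_j=2^{-2^j},\qquad s=s_j=\tau^{1/8},
$$
and all its queries have tolerance $\kappa=\tau^4/2$. Let $\mathcal C_j$ consist of the points of $\mathcal X$ whose coordinates are fractions with denominators at most $(4s)^{-1/2}$. Distinct points of $\mathcal C_j$ are at least $4s$ apart.

---
**Algorithm 1: Stage $j$ with base point $b\in\mathcal X$**

1. If some $c\in\mathcal C_j$ has $\|c-b\|\le s$, query it. If $\tilde\ell_c(c)-\min_{\mathcal X}\tilde\ell_c\le\tau$, **return** $c$.
2. Set $y_0=b$. For $t=0,1,\dots$:
   - Query $y_t$ and set $\psi_t(x)=\tilde\ell_{y_t}(x)+\tau\|x-b\|^2$.
   - Set $\Psi_t=\max_{l\le t}\psi_l$ and $v_t=\min_{l\le t}\psi_l(y_l)$. If $v_t-\min_{\mathcal X}\Psi_t\le\tau^3/2$, go to step 3.
   - Set $Q_t=\{x\in\mathcal X:\Psi_t(x)\le v_t\}$. Let $R_t$ be the smallest of $\tau,2\tau,4\tau,\dots$ for which $B(b,R_t)$ meets $Q_t$.
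   - Let $y_{t+1}$ be the centroid of $Q_t\cap B(b,2R_t)$.
3. If $j\ge2$ and $\psi_0(b)>v_t+3\sqrt\tau$, **abort**. Otherwise **return** the first $y_l$ attaining $v_t$.
---

A stage is *truthful* if all its bits are those prescribed by the agents' functions.

### A. Convergence Analysis

**Lemma 3.** Whatever bits are sent, stage $j$ uses at most $C_12^j$ queries and $C_14^j$ slots.

*Proof.* Let $N\le md$ be the dimension of $\mathcal X$. If $N=0$, step 2 stops at once. Otherwise let $L\ge1$ be a public Lipschitz bound for all $\psi_t$. For each $t$ at which step 2 does not stop, put $V_t=\operatorname{vol}(Q_t\cap B(b,2R_t))$ and choose $u_t\in Q_t\cap B(b,R_t)$.

The set $Q_t$ contains $\mathcal X$ shrunk by the factor $\tau^3/(2L)$ about a minimizer of $\Psi_t$. Shrinking $Q_t$ by the factor $\tau$ about $u_t$ places it in $Q_t\cap B(b,2R_t)$. Hence
$$
V_t\ge(\tau^4/2L)^N\operatorname{vol}\mathcal X. \tag{5}
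$$

The sets $Q_t$ decrease, so $R_t$ is nondecreasing, and $\tau\le R_t\le1$.

Suppose $R_{t+1}=R_t$. On $Q_{t+1}$ we have $\psi_{t+1}\le\psi_{t+1}(y_{t+1})$. Since $\psi_{t+1}$ is strictly convex, $Q_{t+1}$ lies in a half-space whose boundary passes through $y_{t+1}$. Lemma 2 gives $V_{t+1}\le(1-1/e)V_t$.

Suppose $R_{t+1}>R_t$. Shrinking $Q_t\cap B(b,2R_{t+1})$ by the factor $R_t/(3R_{t+1})$ about $u_t$ places it in $Q_t\cap B(b,2R_t)$. Thus $V_{t+1}\le(3R_{t+1}/R_t)^NV_t$. This case occurs at most $2^j$ times, and the product of its factors is at most $6^{N2^j}$.

Comparison with (5) bounds the number of queries by $O(N(2^j+\ln L))$. Each query takes $O(2^j)$ slots. ∎

**Lemma 4.** A truthful stage has the following properties.

1. A returned point $b^+$ satisfies $\mathcal E(b^+)\le2\tau$, and $\|b^+-x^*\|\le\|b-x^*\|+s$ for all $x^*\in\mathcal X^*$.
2. If $\mathcal E(b)\le2\sqrt\tau$, the stage does not abort. If $j\ge2$ and it returns in step 3, then $\mathcal E(b)\le6\sqrt\tau$.
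3. Every query in step 2 lies within $4(\operatorname{dist}(b,\mathcal X^*)+\tau)$ of $b$.

*Proof.* If step 1 returns $c$, then $\|c-b\|\le s$, and (3) gives $\phi(c)\le\min_{\mathcal X}\tilde\ell_c+\tau+\kappa\le J^*+2\tau$.

For step 2, let $\hat x$ minimize $\psi=\phi+\tau\|\cdot-b\|^2$ over $\mathcal X$. Strong convexity gives $\psi(x)\ge\psi(\hat x)+\tau\|x-\hat x\|^2$. Taking $x=x^*$ and using $\phi(\hat x)\ge\phi(x^*)$, we obtain
$$
\|\hat x-b\|^2+\|\hat x-x^*\|^2\le\|b-x^*\|^2. \tag{6}
$$
By (3), $\Psi_t\le\psi$ and $\psi_l(y_l)\ge\psi(y_l)-\kappa$. When step 2 stops, a query $z$ attaining $v_t$ therefore satisfies
$$
\psi(z)\le v_t+\kappa\le\psi(\hat x)+\tau^3.
$$
So $\|z-\hat x\|\le\tau$ and $\phi(z)\le\psi(z)\le\psi(x^*)+\tau^3\le J^*+2\tau$. Together with (6), this proves part 1.

Part 2 follows from $J^*-\kappa\le v_t\le J^*+2\tau$ and $\phi(b)-\kappa\le\psi_0(b)\le\phi(b)$.

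For part 3, suppose that step 2 does not stop at $t$, and let $w$ minimize $\Psi_t$. Then $\Psi_t(w)<v_t-\tau^3/2$, while $\Psi_t(\hat x)\le\psi(\hat x)\le v_t+\kappa$. Since $\kappa=\tau^4/2$, convexity gives $(1-\tau)\hat x+\tau w\in Q_t$. By (6), this point is within $\operatorname{dist}(b,\mathcal X^*)+\tau$ of $b$. Hence $R_t\le2(\operatorname{dist}(b,\mathcal X^*)+\tau)$. ∎

### B. Locality Analysis

Given $\sigma$, let $j_*$ be the least $j$ with $s_j\le\sigma$. Then $j_*\ge2$ and $2^{j_*}\le16\log_2(1/\sigma)$. Set
$$
K=1+\sum_{j\le j_*}\lceil C_14^j\rceil=O\big(\ln^2(1/\sigma)\big). \tag{7}
$$

**Lemma 5.** Let the problem have resolution $\sigma$ at radius $r$. If a truthful stage $j\ge j_*$ does not abort, all its queries lie within distance $r$ of $\mathcal X^*$. Under (R2), its only query is $x^*$, and it returns $x^*$.

*Proof.* Assume (R1). Then $\tau\le s\le r/10$ and $6\sqrt\tau=6s^4<10\sigma$. If step 1 returns, the only query has error at most $2\tau$, so it is within $r/10$ of $\mathcal X^*$. Otherwise Lemma 4(2) puts $b$ within $r/10$ of $\mathcal X^*$. By step 1 and Lemma 4(3), every query is then within $8r/10$ of $b$.

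Assume (R2). Then $x^*\in\mathcal C_j$, and $\mathcal E(x)\le6s^4$ implies $\|x-x^*\|\le s$. A point returned in step 1 is thus within $s$ of $x^*$, and equals $x^*$ because $\mathcal C_j$ is $4s$-separated. If the stage returned in step 3, then $\|b-x^*\|\le s$ by Lemma 4(2). Step 1 would then have queried $x^*$, which passes the test by Lemma 1 and (3). This is a contradiction. ∎

## IV. DIFFERENTIALLY-PRIVATE DISTRIBUTED CONSTRAINED OPTIMIZATION

As a set-up step, each idle agent announces its value and fixes its decision at a zero $\bar x_i$ of $\nabla h_i$. In the problem to be solved, $\mathcal X_i$ is replaced by $\{0\}$ and $h_i$ by that value.

By Lemma 1, this reduction keeps the optimal value and projects the optimal set onto the remaining blocks. It does not increase distances to the optimal set, so it preserves Assumption 1 and the resolution. All zeros of $\nabla h_i$ lie in $\mathcal X_i^*$, so $r$-adjacent problems give the same announcements. From now on we work with the reduced problem.

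The *public state* consists of the index $j$ and of two records, one for the current stage and one for the previous stage. A record holds the base point and the bits of its stage. The initial state has $j=1$, a public base point $x^0$, no bits, and no previous record.

The *honest symbol* of agent $i$ is $*$ if any of its own bits in the two records differs from what $h_i$ prescribes. Otherwise it is the next bit of the agent's true answer to the pending query.

---
**Algorithm 2: Private constrained optimization with a random warm-up**

Each agent $i$ draws a warm-up length $T_i\ge0$. In slot $k=1,2,\dots$:

1. Agent $i$ sends an independent uniform symbol from $\{0,1,*\}$ if $k\le T_i$, and its honest symbol otherwise.
2. If any symbol is $*$, the state is reset to the initial state. Otherwise the bits are fed to Algorithm 1.
3. If Algorithm 1 aborts, the state is reset. If it returns $b^+$, the current record becomes the previous one, and stage $j+1$ starts from $b^+$.

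The iterate $x^k$ is the base point at the start of slot $k$.

---

We consider two laws for the warm-up lengths.

**Law I.** Fix $\delta\in[0,1]$ and $\eta\in[0,1/2]$, not both zero, and put
$$
\omega=\max\{\delta,\sqrt\eta\},\qquad p=\frac{\omega}{2m},\qquad\theta=\frac1{2\cdot3^m}.
$$
The agents share a secret integer $S$, with $\Pr[S=0]=1-\eta$ and $\Pr[S=t]=\eta2^{-t}$ for $t\ge1$. If $S\ge1$, every $T_i$ equals $S$. If $S=0$, the $T_i$ are independent, with
$$
\Pr[T_i=0]=1-p,\qquad\Pr[T_i=t]=p(1-3\theta)(3\theta)^{t-1}\quad(t\ge1).
$$

**Law II.** The $T_i$ are independent Poisson variables of mean one, and there is no secret.

**Remark 3.** An unlimited shared key would hide everything by a one-time pad. Here $H(S)=O(\eta\ln(1/\eta))$ can be arbitrarily small, and $\eta=0$ is the model of [1]. The secret helps only against an adversary who does not know it. Compared with [1], Algorithm 2 relays every symbol, needs noiseless links, and computes centroids in dimension $md$. We make no claim about its arithmetic cost.

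## V. CONVERGENCE TO AN OPTIMAL SOLUTION

Call a state *sound* if all bits in both records are true. The next lemma is the key step. Its time bound $K$ does not depend on $t$ or on the symbols sent up to slot $t$.

**Lemma 6.** Suppose that all symbols after slot $t$ are honest. Then the state is sound at the start of every slot $k\ge t+2$, and no reset occurs in these slots.

Suppose also that the problem has resolution $\sigma$ at radius $r$. Then, for $k>t+K$, the stage index exceeds $j_*$, and the pending query and all recorded queries lie within distance $r$ of $\mathcal X^*$.

*Proof.* If the state is not sound, honest agents send a $*$. This produces the initial state, which is sound.

If the state is sound, honest agents send true bits. Either $j=1$, or the base point was returned by a truthful stage and has error at most $2\tau_{j-1}=2\sqrt{\tau_j}$. By Lemma 4(2) there is no abort, so the next state is sound. This proves the first claim.

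By Lemma 3 and (7), the index exceeds $j_*$ for $k>t+K$. The previous record is then a truthful stage that did not abort. The current record is the beginning of a truthful stage that does not abort. Lemma 5 applies to both. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T=\max_iT_i$. On every sample path with $T<\infty$, the iterates of Algorithm 2 converge to an optimal solution of (1). For $k\ge T+2$,
$$
|J(x^k)-J^*|+\|[G(x^k)]_+\|\le C\min\big\{e^{-c_0\nu_k},\ e^{-c_0\sqrt{k-T}}\big\},
$$
where $\nu_k$ is the number of queries completed in slots $T+2,\dots,k-1$. Under (R2), $x^k=x^*$ for all $k>T+K$.

*Proof.* Apply Lemma 6 with $t=T$, and let $j$ be the stage index at the start of slot $k$. Lemma 3 gives $\nu_k\le C_12^{j+1}$ and $k-T-1\le2C_14^j$. For $j\ge2$, Lemma 4(1) gives $\mathcal E(x^k)\le2\cdot2^{-2^{j-1}}$. For $j=1$, $\mathcal E(x^k)$ is bounded by a public constant. The rate now follows from (2).

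By compactness, the base points have a cluster point $x^\infty$, and $\mathcal E(x^\infty)=0$. From one stage to the next, their distance to $x^\infty$ increases by at most $s_j$. Since $\sum_js_j<\infty$, they converge to $x^\infty$. The last claim follows from Lemmas 5 and 6. ∎

## VI. ALGORITHM 2 ENSURES DIFFERENTIAL PRIVACY

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. For flat-adjacent problems, $\mathbb P=\mathbb P'$ under either law.

Now let $\mathcal P$ have resolution $\sigma$ at radius $r\ge0$, let $K$ be given by (7), and let $\mathcal P'$ be any $r$-adjacent problem.

2. Under Law I, inequality (4) holds with
$$
\epsilon=\ln\frac1{\max\{\delta,\sqrt\eta\}}+(K+1)\ln(2\cdot3^m).
$$
In particular, the guarantee is pure when $\delta=0$ and $\eta>0$.

3. Under Law II, $D_\alpha(\mathbb P\|\mathbb P')\le K\ln(6K)+C_{\alpha,m}$ for every $\alpha\in(1,2)$, where $C_{\alpha,m}<\infty$ depends only on $\alpha$ and $m$.

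*Proof.* Flat-adjacent problems give the same announcements and the same reduced problem. This proves part 1.

For the other parts, fix a transcript $o$. Let $t_l$ be the last slot in which the symbol of agent $l$ is not its honest symbol under $\mathcal P$, with $t_l=0$ if there is none. Put $t=\max_lt_l$. Given the warm-up lengths, the possible transcripts are exactly those with $t_l\le T_l$ for all $l$, and they are equally likely. So $\mathbb P$ is discrete, and
$$
\mathbb P(o)=\mathbb E\prod_l3^{-T_l}\mathbf 1\{T_l\ge t_l\}. \tag{8}
$$
The same formula holds for $\mathbb P'$ with the corresponding times $t_l'$.

Assume $t<\infty$. The public state is a function of the transcript, so $t_l'=t_l$ for $l\ne i$. The honest symbol of agent $i$ depends on $h_i$ only through its values and Jacobians at the pending and recorded queries. By Lemma 6 these agree with those of $h_i'$ after slot $t+K$. Hence
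$$
t_i'\le t+K. \tag{9}
$$
For independent warm-ups, the expectation in (8) equals $\prod_lw(t_l)$, where $w(u)=\sum_{v\ge u}\Pr[T_1=v]3^{-v}\le1$ is nonincreasing.

*Part 2.* In the branch $S=0$ we have $w(0)\ge1-p$ and, for $u\ge1$,
$$
w(u)=\frac{1-3\theta}{3(1-\theta)}\,p\,\theta^{u-1}\in\Big[\tfrac14p\,\theta^{u-1},\ \tfrac13p\,\theta^{u-1}\Big].
$$
Note that $e^\epsilon=\theta^{-K-1}/\omega$. If $t=0$, then (9) and $\theta^{-2}\ge32m$ give
$$
\mathbb P'(o)\ge(1-\eta)(1-p)^{m-1}w(K)\ge\frac{\omega\theta^{K-1}}{32m}\ge e^{-\epsilon}\ge e^{-\epsilon}\,\mathbb P(o).
$$

If $t\ge1$, write $\mathbb P(o)=\mathbb P_0(o)+\mathbb P_1(o)$ according to whether $S=0$ or $S\ge1$. By (8) and (9),
$$
\mathbb P_1(o)=\frac{\eta\theta^t}{1-\theta},\qquad\mathbb P'(o)\ge\frac{\eta\theta^{t+K}}{1-\theta}.
$$
So $\mathbb P_1(o)\le\frac12e^\epsilon\mathbb P'(o)$. It remains to control $\mathbb P_0$.

- If $\omega=\delta$, the total $\mathbb P_0$-mass of the transcripts with $t\ge1$ is at most $mp\le\delta$.
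- If $\omega=\sqrt\eta$, then $\mathbb P_0(o)\le w(t)\le\frac12\omega\theta^{t-1}=\frac12e^\epsilon\eta\theta^{t+K}\le\frac12e^\epsilon\mathbb P'(o)$.

Summing over $o\in O$ proves (4).

*Part 3.* By (8) and (9),
$$
\frac{\mathbb P(o)}{\mathbb P'(o)}\le\frac1{w(t+K)}\le e\,3^{t+K}(t+K)!\le e\,6^{t+K}\,t!\,K!.
$$
Under $\mathbb P$ we have $t\le\max_lT_l$. With $\beta=\alpha-1$,
$$
\mathbb E_{\mathbb P}\Big[\Big(\frac{\mathbb P(o)}{\mathbb P'(o)}\Big)^\beta\Big]\le m\,(6^KK!)^\beta\sum_{u\ge0}\frac{6^{\beta u}}{(u!)^{1-\beta}}.
$$
The series converges because $\beta<1$. ∎

## VII. OPTIMALITY OF THE PRIVACY GUARANTEES

We now consider arbitrary algorithms. The agents have independent private randomness and may share a discrete secret $S$, independent of that randomness and of the data. Each message and each iterate is a measurable function of the agent's own data, its randomness, $S$, and the finitely many earlier messages. Messages may be real vectors, and simultaneous messages are listed in a fixed order. An algorithm is *exact* on a family of problems with unique solutions if its iterates converge in probability to the solution of each.

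The hard problems are based on the table
$$
\begin{array}{c|rrr}
z(a,b)&b=-1&b=0&b=1\\\hline
a=-1&-4&-4&1\\
a=0&-1&0&1\\
a=1&-1&4&4
\end{array}
$$
Its four pairs of equal entries are
$$
\big((0,-\chi),(\chi,-\chi)\big)\quad\text{and}\quad\big((\chi,0),(\chi,\chi)\big),\qquad\chi=\pm1. \tag{10}
$$

**Lemma 7.** For each $n\ge1$ there is a family $\mathcal F_n$ of problems, indexed by words $\mathbf a,\mathbf b\in\{0,\pm1\}^n$, with the following properties.

- Only $h_1$ depends on $\mathbf a$, and only $h_2$ depends on $\mathbf b$. The public data do not depend on $n$.
- Every problem satisfies Assumption 1 and the assumptions of [1] on the functions and sets. With $\sigma=C^{-n}$, it satisfies (R2), and also (R1) at a common radius $r_n>0$.
- The optimal $x_2$ is an injective function of $\mathbf z=(z(a_l,b_l))_{l\le n}$.
- Two problems that have the same $\mathbf z$ and differ in one agent are $r_n$-adjacent.

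The proof is in the Appendix.

We use the standard product structure of transcripts [18], [19]. Suppose that agents 1 and 2 hold letters $a,b\in\{0,\pm1\}$, and that any shared randomness is part of the transcript, whose law is $\mathbb Q_{ab}$. Given the first $k$ messages, the agents' private randomness remains independent, and each agent's conditional law depends only on its own data. Consequently these messages have a density $p_a^kq_b^k$ with respect to a measure that does not depend on $(a,b)$. Here $p_a^0=q_b^0=1$, the factors $p_a^k$ change only when agent 1 speaks, and the factors $q_b^k$ change only when agent 2 speaks.

Write $\delta_\epsilon(\mathbb Q,\mathbb Q')=\sup_O[\mathbb Q(O)-e^\epsilon\mathbb Q'(O)]$.

**Lemma 8.** Suppose that agent 2 can distinguish $(0,0)$ from $(1,0)$ with error probability tending to zero. Then, for every $\epsilon\ge0$, the values of $\delta_\epsilon$ on the four ordered pairs (10) sum to at least $e^{-\epsilon}/4$.

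*Proof.* Put $\Gamma=2e^\epsilon$. Let $\nu$ be the first $k$ at which one of the four inequalities
$$
p_\chi^k<p_0^k/\Gamma,\qquad q_\chi^k<q_0^k/\Gamma,\qquad\chi=\pm1,
$$
holds.

Agent 2 has the same data under $(0,0)$ and $(1,0)$. Averaging its test over its private randomness therefore gives functions $\varphi_k\in[0,1]$ of the first $k$ messages with $\mathbb E_{00}\varphi_k\to1$ and $\mathbb E_{10}\varphi_k\to0$. On $\{\nu>k\}$ we have $p_0^k\le\Gamma p_1^k$, so
$$
\mathbb Q_{00}(\nu>k)\le\mathbb E_{00}[1-\varphi_k]+\Gamma\,\mathbb E_{10}\varphi_k\to0.
$$
Thus $\nu$ is finite $\mathbb Q_{00}$-almost surely.

Let $O$ be the event that $\nu<\infty$ and $p_\chi^\nu<p_0^\nu/\Gamma$. On $O$, message $\nu$ was sent by agent 1, so $q_{-\chi}^\nu\ge q_0^\nu/\Gamma$ still holds. Summing over the values of $\nu$ gives
$$
\mathbb Q_{0,-\chi}(O)\ge\mathbb Q_{00}(O)/\Gamma,\qquad\mathbb Q_{\chi,-\chi}(O)\le\mathbb Q_{0,-\chi}(O)/\Gamma.
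$$
Hence $\delta_\epsilon(\mathbb Q_{0,-\chi},\mathbb Q_{\chi,-\chi})\ge\mathbb Q_{00}(O)/(2\Gamma)$. The inequality for $q_\chi$ gives the corresponding bound for the pair $(\mathbb Q_{\chi,0},\mathbb Q_{\chi,\chi})$. The four events cover $\{\nu<\infty\}$, so the bounds sum to at least $1/(2\Gamma)$. ∎

**Theorem 3.** Consider an algorithm that is exact on $\mathcal F_n$, and privacy for the $r_n$-adjacent pairs in $\mathcal F_n$.

1. Let $n=1$ and $\Pr[S\ne0]\le\eta\le1/2$. If the algorithm is $(\epsilon,\delta)$-private, then $\delta e^\epsilon+\eta e^{2\epsilon}\ge1/32$. Consequently
$$
\epsilon\ge\ln\frac1{\max\{\delta,\sqrt\eta\}}-\ln33.
$$
2. Let $n=1$, with no secret. Then $D_2=\infty$ for some adjacent pair.
3. For any $n$, if the algorithm is $(\epsilon,\delta)$-private with $\delta\le1/144$, then $\epsilon+H(S)\ge n/10368$.

*Proof.* *Part 1.* Conditioned on $S=0$, the algorithm is exact and has no secret. Let $\mathbb Q,\mathbb Q'$ be its transcript laws for an adjacent pair, and put $\pi=\Pr[S=0]\ge1/2$. Then
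$$
\pi\,\mathbb Q(O)\le e^\epsilon\big(\pi\,\mathbb Q'(O)+\eta\big)+\delta,
$$
so $\delta_\epsilon(\mathbb Q,\mathbb Q')\le2(\delta+\eta e^\epsilon)$. Lemma 8 gives $8(\delta+\eta e^\epsilon)\ge e^{-\epsilon}/4$. Thus $y=e^\epsilon\max\{\delta,\sqrt\eta\}$ satisfies $y+y^2\ge1/32$, which forces $y\ge1/33$.

*Part 2.* If $D_2(\mathbb Q\|\mathbb Q')<\infty$ and $L=d\mathbb Q/d\mathbb Q'$, then as $\epsilon\to\infty$,
$$
\delta_\epsilon(\mathbb Q,\mathbb Q')\le e^{-\epsilon}\,\mathbb E_{\mathbb Q'}\big[L^2\mathbf 1\{L>e^\epsilon\}\big]=o(e^{-\epsilon}).
$$
By Lemma 8 this cannot hold for all four pairs.

*Part 3.* Draw $\mathbf a,\mathbf b$ uniformly, let $\Pi$ be the transcript, and condition on $(\mathbf b,\mathbf z)$. The letters $a_l$ with $|z_l|=1$ are then independent and uniform on two values, and the other letters are fixed. For $|z_l|=1$, let $\Delta_l$ be the total variation distance between the laws of $(S,\Pi)$ given the two values of $a_l$. Otherwise put $\Delta_l=0$.

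All problems consistent with the conditioning are pairwise adjacent. Fix one of them, with transcript law $\mathbb P^0$. By (4), each of the other laws is within total variation $\delta$ of a probability law bounded by $e^\epsilon\mathbb P^0$. Indeed, truncate it at $e^\epsilon\mathbb P^0$ and restore the lost mass below this bound. By maximal coupling, there is a variable $\tilde\Pi$ with these modified laws and $\Pr[\tilde\Pi\ne\Pi\mid\mathbf a]\le\delta$. Independence of the letters gives
$$
\sum_lI(a_l;S,\tilde\Pi)\le I(\mathbf a;S,\tilde\Pi)\le\epsilon+H(S).
$$
By Pinsker's inequality, $\Delta_l\le\sqrt{2I(a_l;S,\tilde\Pi)}+2\delta$. The Cauchy–Schwarz inequality then yields
$$
\sum_l\Delta_l\le\sqrt{2n(\epsilon+H(S))}+2n\delta. \tag{11}
$$
The same argument applies with the roles of the agents exchanged.

For each $l$, form a new algorithm on the letters $(a_l,b_l)$. The agents draw their other letters privately, announce $S$, and run the given algorithm. Agent 2 learns $z_l$ in the limit, so Lemma 8 applies with $\epsilon=0$. Its four total variation distances sum to at least $1/4$.

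Each nonzero value of $z_l$ has probability $2/9$. By convexity of total variation, the two distances in which $a_l$ varies sum to at most $\frac92\mathbb E\Delta_l$, and likewise for the other two. Summing over $l$ and using (11),
$$
n/4\le9\Big(\sqrt{2n(\epsilon+H(S))}+2n\delta\Big).
$$
For $\delta\le1/144$, this gives $\epsilon+H(S)\ge n/10368$. ∎

**Remark 4.** Fix the public data of Lemma 7 and a sufficiently small resolution $\sigma$. Theorems 2 and 3 determine the optimal budget as $\ln(1/\max\{\delta,\sqrt\eta\})+O(1)$, both at radius $r_1$ and at radius $0$. They also show that the critical Rényi order is two. As $\sigma\to0$ with $\delta\le1/144$ and $H(S)$ bounded, the additive term must grow at least like $\ln(1/\sigma)$, whereas we achieve $\ln^2(1/\sigma)$. We have not closed this gap.

**Remark 5.** Suppose that the ball in [1, Def. 1] may be centered at an arbitrary optimal solution. Then no exact algorithm with independent noise is purely private.

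To see this, take $F(y)=\zeta(y_1)\sin y_2+y_3$, where $\zeta$ is smooth, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Let all $g_i\equiv-1$, and let $f_3(x_3)=(0,x_3,x_3^2)$ on $[-1,1]$. Agents 1 and 2 each contribute to $y_1$ the constant $0$, the constant $1$, or a smooth step between these two plateaus.

If either of them contributes $0$, then $J=x_3^2$. So the constant pair $(0,0)$ is linked to each of $(1,0)$ and $(0,1)$ by two adjacencies, through the step. Pure privacy and the product structure give $\mathbb Q_{11}\ge e^{-4\epsilon}\mathbb Q_{00}$. But $J=\sin x_3+x_3^2$ for the pair $(1,1)$, so agent 3 must distinguish it from $(0,0)$ with vanishing error. This is a contradiction.

## VIII. CONCLUSIONS

A random warm-up and a solver with bounded recovery time give sure, linear convergence under a shared inequality constraint, with zero privacy loss for the adjacency of [1]. They also protect functions that merely coincide near the optimal set, or at a single rational solution under quadratic growth. For these larger classes, the dependence of the budget on the failure parameter and on the shared secret is optimal up to an additive constant. The exact dependence on the resolution remains open, as does an implementation that avoids relaying every symbol.

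## APPENDIX

*Proof of Lemma 7.* For $\chi=\pm1$, put
$$
A_0=\{-1,0,1\},\quad A_\chi=\{-\chi,4\chi\},\quad B_0=\{-4,0,4\},\quad B_\chi=\{\chi,4\chi\}.
$$
Then $A_a\cap B_b=\{z(a,b)\}$. Define slopes $y(0)=0$, $y(\chi)=4\chi$, and $y(4\chi)=-\chi$. Between consecutive points, $y$ increases by at least one along each $A_a$ and decreases by at least one along each $B_b$. Let $I_z=[z-\frac14,z+\frac14]$.

We first construct functions $U_a,V_b$ on $[-5,5]$ with continuous, strictly increasing, piecewise linear derivatives, such that
$$
\begin{aligned}
U_a(x)&=\text{const}+y(z)(x-z)+\tfrac12(x-z)^2&&\text{on }I_z,\ z\in A_a,\\
V_b(x)&=\text{const}-y(z)(x-z)+\tfrac12(x-z)^2&&\text{on }I_z,\ z\in B_b.
\end{aligned}
$$
The monotonicity of $y$ allows the derivatives to be interpolated between these intervals. The only point shared by two of the sets $A_a$ is $-\chi\in A_0\cap A_\chi$, and the only one shared by two of the $B_b$ is $4\chi\in B_0\cap B_\chi$. Choose the integration constants so that $U_\chi=U_0$ on $I_{-\chi}$ and $V_\chi=V_0$ on $I_{4\chi}$.

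For a large integer $W$, each of the six functions, say $U$, satisfies
$$
U'(5)<\frac{W^2/2-U(5)}{W-5}<W.
$$
So its derivative can be continued on $[5,W]$ by two increasing linear pieces, reaching $U(W)=W^2/2$ and $U'(W)=W$. Do the same on the left, and set $U(x)=x^2/2$ for $|x|\ge W$.

Let $\gamma=1/(4W)$, and assign $x^2/2$ to the empty word. For a word $a\mathbf a$, obtain $U_{a\mathbf a}$ from $U_a$ by replacing $\frac12(x-z)^2$ with $\gamma^2U_{\mathbf a}((x-z)/\gamma)$ on each $I_z$, $z\in A_a$. Define $V_{b\mathbf b}$ in the same way. Values and slopes match at the endpoints of $I_z$. All these functions are therefore continuously differentiable, and their piecewise constant second derivatives lie between two positive absolute constants.

On $I_{z(a,b)}$ the linear terms of $U_a$ and $V_b$ cancel. By induction, $U_{\mathbf a}+V_{\mathbf b}$ is minimized at
$$
\xi=\sum_{l=1}^n\gamma^{l-1}z(a_l,b_l),
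$$
and on $[\xi-W\gamma^n,\xi+W\gamma^n]$ each of the two functions is determined by $\mathbf z$. The map $\mathbf z\mapsto\xi$ is injective, because its digits have absolute value at most $4$ and its base is $4W\ge20$.

Finally, take $F(y)=y$, $\mathcal X_1=\mathcal X_2=[-W,W]$, and
$$
f_1(x_1)=U_{\mathbf a}(x_1)-Wx_1,\quad f_2(x_2)=V_{\mathbf b}(x_2)+Wx_2,\quad g_1(x_1)=x_1,\quad g_2(x_2)=-x_2.
$$
Any other agent has $\mathcal X_i=\{0\}$ and $h_i=0$. The Slater condition holds. The KKT conditions hold at $x_1=x_2=\xi$ with multiplier $W-U_{\mathbf a}'(\xi)\in[0,2W]$.

Strong convexity gives $\mathcal E(x)\ge\mu\|x-x^*\|^2$ for an absolute constant $\mu>0$, and $\xi$ is a fraction with denominator $(4W)^{n-1}$. Divide the variables by $3W$ to normalize the diameter, and set $r_n=\gamma^n/3$. Then (R1) and (R2) hold with $\sigma=C^{-n}$ for a large enough $C$, and all claims follow. ∎
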